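\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\textbf{The Exact Convergence Rate of Probabilistic Bisection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In noisy threshold learning, an unknown point of the unit interval must be located from comparisons whose answers are wrong independently with probability $p<1/2$. The classical method is the probabilistic bisection algorithm (PBA), introduced by Horstein in 1963, which always queries the posterior median. Its error is known to decay geometrically, but the rate has remained open. We determine it. For a uniformly distributed target, the probability that PBA is off by more than $\Delta$ after $n$ queries equals, up to factors depending only on $p$, the probability that an explicit random walk stays below $\log(1/\Delta)$ for $n$ steps. As a result, the mean absolute error and the mean squared error are both $\Theta(n^{-3/2}\mu^n)$, where $\mu=\min_s \frac12[(2p)^s+(2-2p)^s]$. We also obtain the order of every other moment and the exact error exponent at every rate. We then treat the problem of identifying which interval of a given partition contains the target, and show that the expected exponential query cost of PBA is governed by a R\'enyi entropy of the partition.
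\end{abstract}

\section{Introduction}

In noisy threshold learning there is an unknown point $\theta\in[0,1]$. A learner repeatedly picks a point $x$ and asks whether $\theta>x$. Each answer is wrong with a known probability $p\in(0,\frac12)$ and correct with probability $q=1-p$, independently of everything else. After $n$ queries the learner must estimate $\theta$. This is the basic model of active learning under label noise \cite{castro}. It also arises in stochastic root finding \cite{waeber,frazier}, target localization \cite{jedynak,tsiligkaridis} and communication with feedback \cite{horstein,shayevitz}.

The standard method for this problem is the \emph{probabilistic bisection algorithm} (PBA), also called Horstein's scheme \cite{horstein}. It maintains the posterior distribution of $\theta$ and uses the median both as its next query and as its current estimate. This greedy rule minimizes the expected Shannon entropy of the posterior at every horizon \cite{jedynak}. However, the entropy does not determine the estimation error. A few badly timed wrong answers can keep the median far from $\theta$ for a long time. Such runs have little effect on the expected entropy, but they can dominate the expected error. The known upper and lower bounds on that error are exponentials with different bases. In this paper, we close the gap up to constant factors, for two kinds of objective.

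First, we consider the distance between $\theta$ and the estimate $X_n$. For a uniform target, we find its tail probabilities up to constant factors, simultaneously for all $n$ and all scales. In particular,
\begin{equation}
\label{eq:headline}
\E|X_n-\theta|=\Theta\big(n^{-3/2}\mu^n\big)
\quad\text{and}\quad
\E|X_n-\theta|^2=\Theta\big(n^{-3/2}\mu^n\big),
\qquad
\mu=\min_{0\le s\le1}\frac{(2p)^s+(2q)^s}{2}.
\end{equation}
The two orders agree because both moments are controlled by runs in which the error is still a constant. No other estimator computed from the same answers achieves a better order.

Second, we suppose that $[0,1]$ is partitioned into intervals of arbitrary lengths, and that only the interval containing $\theta$ is wanted. We find the probability of naming the wrong interval, up to factors that do not depend on the partition. From this we obtain the performance of PBA when the cost of a search is exponential in its length. The result for partitions is the more general one, and we derive the result for distances from it.

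\subsection{Background and related work}
\label{sec:related}

Horstein \cite{horstein} proposed PBA as a feedback code for the binary symmetric channel. Schalkwijk \cite{schalkwijk} studied a discrete set of noise levels at which the medians follow a regular pattern. Shayevitz and Feder \cite{shayevitz} proved that the scheme achieves the capacity $\nu$ of the channel for every $p$, so that its typical error is $e^{-\nu n+o(n)}$. Li and El Gamal \cite{li} bounded the error exponent of a randomized variant from below. They observed numerically that their bound is close to the exponent of the dependence-testing bound \cite{polyanskiy}, except at low rates. Corollary~\ref{cor:exponent} below shows that the unmodified scheme has exactly the dependence-testing exponent.

Much of the learning literature analyzes a variant due to Burnashev and Zigangirov \cite{bz}; see \cite{castro}. It queries on a grid of mesh $\Delta$, randomizes between the two grid points next to the median, and uses a softened update. Its error exceeds $\Delta$ with probability at most
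\begin{equation}
\label{eq:bz}
b^n/\Delta,\qquad b=\tfrac12+\sqrt{pq}.
\end{equation}
Other modified algorithms give sharp query bounds for noisy search among finitely many items \cite{benor,dereniowski,gretta}. These analyses do not cover PBA itself, for which the scarcity of guarantees is noted in \cite{chung}. In fact, we show in Section~\ref{sec:numbers} that PBA does not satisfy (\ref{eq:bz}).

The closest earlier work is that of Waeber, Frazier and Henderson \cite{waeber}, who proved that the mean absolute error of PBA decays geometrically. They follow the posterior mass on one side of a fixed point and compare it with a geometric random walk. Our Lemma~\ref{lem:side} is a sharp form of their idea. Geometric convergence has recently also been proved by studying the sequence of queries directly \cite{icml}. In the other direction, an entropy argument bounds the $\rho$th moment of the error of any policy from below by a multiple of $e^{-\rho\nu n}$; see \cite{tsiligkaridis} for $\rho=2$. To the best of our knowledge, matching bounds for PBA were not known for any moment.

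Our estimates for random walks use classical fluctuation theory, mainly the identity of Spitzer \cite{spitzer}. The three regimes in Corollary~\ref{cor:moments} are familiar from subcritical branching processes in a random environment \cite{geiger}, where similar functionals of a walk appear. The new step is the two-sided comparison between PBA and the walk.

\subsection{Notation}
\label{sec:notation}

Logarithms are natural unless a base is shown. We write $H(a)$ for the binary entropy and $D(a\|p)$ for the binary relative entropy, so that $\nu=\log2-H(p)$. The R\'enyi entropy of $\Pi=(\pi_1,\dots,\pi_L)$ is $H_\alpha(\Pi)=\frac1{1-\alpha}\log\sum_i\pi_i^\alpha$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. Constants depend only on $p$ unless we say otherwise. For sequences indexed by $n\ge0$, we write $(u*v)_n=\sum_{j=0}^nu_jv_{n-j}$, and $v^{*k}$ is the $k$-fold convolution.

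\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Probabilistic Bisection Algorithm (PBA)}\\[2pt]
Start with $f_0\equiv1$ on $[0,1]$. For $t=0,1,2,\dots$:
\begin{enumerate}
\item Let $X_t$ be the median of $f_t$. Put $\sigma_t(x)=+1$ if $x>X_t$, and $\sigma_t(x)=-1$ otherwise.
\item Query $X_t$ and receive $Y_{t+1}=\sigma_t(\theta)\,\xi_{t+1}$.
\item Set $f_{t+1}(x)=2q\,f_t(x)$ if $\sigma_t(x)=Y_{t+1}$, and $f_{t+1}(x)=2p\,f_t(x)$ otherwise.
\end{enumerate}
The estimate after $n$ answers is $X_n$.}}
\end{center}

Here the $\xi_t\in\{\pm1\}$ are independent of each other and of $\theta$, with $\Pr(\xi_t=-1)=p$. Except in Section~\ref{sec:worst}, $\theta$ is uniform on $[0,1]$. Let $\cF_t$ be the $\sigma$-field generated by $Y_1,\dots,Y_t$. By Bayes' rule and induction, $f_t$ is the conditional density of $\theta$ given $\cF_t$, and $Y_{t+1}$ is a fair sign independent of $\cF_t$. We put $F_t(x)=\int_0^xf_t$.

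The process $S_t=\log f_t(\theta)$ is a random walk that starts at $0$ and is independent of $\theta$. Its steps are $\log2q$ with probability $q$ and $\log2p$ with probability $p$, and its drift is $\nu>0$. Define
\[
M_n=\max_{0\le t\le n}S_t,\qquad A_n(h)=\Pr(M_n\le h),\qquad
\varphi(\rho)=\E e^{-\rho S_1}=\frac{(2p)^{1-\rho}+(2q)^{1-\rho}}2 .
\]
The function $\log\varphi$ is strictly convex and vanishes at $0$ and $1$. Hence $\varphi$ has a unique minimizer $\rho_*\in(0,1)$, and $\mu=\varphi(\rho_*)<1$ is the constant in (\ref{eq:headline}). Solving $\varphi'(\rho_*)=0$ gives the closed form
\[
\mu=\tfrac12e^{H(p_0)},\qquad\text{where } p_0=\frac{\log2q}{\log(q/p)}.
\]
Finally, we set $w_n=(n+1)^{-3/2}\mu^n$ and $\beta=(1+\rho_*)/2$, so that $\rho_*<\beta<1$.

\section{Threshold Estimation}
\label{sec:estimation}

We first study the distance from $X_n$ to $\theta$. The following theorem says that its tail probabilities agree with those of $e^{-M_n}$ up to constant factors. Note that $e^{-M_n}$ is the reciprocal of the largest density that the posterior has so far assigned to the target.

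\begin{thm}
\label{thm:tail}
For all $n\ge0$ and $0<\Delta\le\frac18$,
\[
\Pr\big(|X_n-\theta|>\Delta\big)\asymp A_n\big(\log(1/\Delta)\big).
\]
The upper bound holds for all $\Delta\le1$. The lower bound remains true if $X_n$ is replaced by any function $\hat\theta$ of $Y_1,\dots,Y_n$.
\end{thm}

\begin{proof}
We apply Theorem~\ref{thm:cells} below to partitions into $L$ equal cells, for which $B_n=A_n(\log L)$. The lemmas are in the Appendix.

For the upper bound, take $L=\lceil1/\Delta\rceil\le2/\Delta$. Points at distance greater than $\Delta$ lie in different cells. So the probability is at most $CA_n(\log(2/\Delta))$, which is at most $CA_n(\log(1/\Delta))$ by Lemma~\ref{lem:walk}(c).

For the lower bound, take $L=\lfloor1/(4\Delta)\rfloor\ge1/(8\Delta)$. Each cell has length at least $4\Delta$, so at most half of it is within $\Delta$ of $\hat\theta$. The density $f_n$ is constant on every cell that contains none of $X_0,\dots,X_n$. Conditioning on $\cF_n$ therefore gives
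\[
\Pr(|\hat\theta-\theta|>\Delta)\ge\tfrac12\Pr(T>n),
\]
where $T$ is the first time that the cell of $\theta$ is queried. The same argument applies to the interval $[0,\frac12)$ on the event that $X_1,\dots,X_n>\frac12$. By Lemma~\ref{lem:stall}, it gives $\Pr(|\hat\theta-\theta|>\Delta)\ge cw_n$. Combining the two bounds with (\ref{eq:cells}), we get $\Pr(|\hat\theta-\theta|>\Delta)\ge cA_n(\log L)$. By Lemma~\ref{lem:walk}(c), this is at least $cA_n(\log(1/\Delta))$.
\end{proof}

The next two subsections apply this theorem to a uniformly distributed target and to a fixed target.

\subsection{Average case}
\label{sec:average}

\begin{cor}
\label{cor:moments}
For every $\rho>0$, with constants depending on $p$ and $\rho$,
\[
\E|X_n-\theta|^\rho\asymp
\begin{cases}
\varphi(\rho)^n, & \rho<\rho_*,\\
(n+1)^{-1/2}\mu^n, & \rho=\rho_*,\\
(n+1)^{-3/2}\mu^n, & \rho>\rho_*.
\end{cases}
\]
Moreover, $\E|X_n-\theta|\le\frac12\mu^n$ for every $n$.
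\end{cor}

\begin{proof}
We have $A_n(\log(1/\Delta))=\Pr(e^{-M_n}\ge\Delta)$. Integrating Theorem~\ref{thm:tail} against $\rho\Delta^{\rho-1}\,d\Delta$ gives
\[
c\,\E\min\{e^{-M_n},\tfrac18\}^\rho\le\E|X_n-\theta|^\rho\le C\,\E e^{-\rho M_n}.
\]
Since $M_n\ge0$, the left side is at least $c\,8^{-\rho}\,\E e^{-\rho M_n}$. The three orders now follow from Lemma~\ref{lem:spitzer}.

Given $\cF_n$, a point $x$ lies between $X_n$ and $\theta$ with probability $\min\{F_n(x),1-F_n(x)\}$, for every $x\neq X_n$. Integrating over $x$ and using Lemma~\ref{lem:side} gives $\E|X_n-\theta|\le\frac12\E e^{-M_n}$. Finally, $e^{-M_n}\le e^{-\rho_*M_n}\le e^{-\rho_*S_n}$, and the last expression has mean $\mu^n$.
\end{proof}

Since $\rho_*<1$, this proves (\ref{eq:headline}). We next find the probability that PBA falls behind a prescribed rate of convergence.

\begin{cor}
\label{cor:exponent}
For $0<R<\nu$, let $p_R=(\log2q-R)/\log(q/p)$. Then
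\[
\lim_{n\to\infty}-\frac1n\log\Pr\big(|X_n-\theta|>e^{-nR}\big)=D(p_R\|p).
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:tail}, the probability has the order of $A_n(nR)$ for large $n$. Inequality (\ref{eq:cycle}), applied to the walk $S_t-tR$, gives the first inequality in
\[
\tfrac1n\Pr(S_n\le nR)\le A_n(nR)\le\Pr(S_n\le nR),
\]
and the second is immediate. The event $S_n\le nR$ says that at least $np_R$ answers are wrong. As $p<p_R<1$, this binomial tail has exponent $D(p_R\|p)$.
\end{proof}

\subsection{Worst case}
\label{sec:worst}

We write $\Pr_\theta$ and $\E_\theta$ when the target is fixed. The upper bounds above extend to every target if the search is shifted at random. Draw $V$ uniformly from $[0,1]$ and run PBA on the target $\theta'=(\theta+V)/2$. A query $x$ about $\theta'$ is the query $2x-V$ about $\theta$. If that point is outside $[0,1]$, the learner knows the correct answer and simulates the noise. The estimate is $\hat\theta_n=2X_n-V$.

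\begin{cor}
\label{cor:fixed}
The shifted algorithm satisfies $\Pr_\theta(|\hat\theta_n-\theta|>\Delta)\le CA_n(\log(1/\Delta))$ and $\E_\theta|\hat\theta_n-\theta|\le Cw_n$ for all $\theta\in[0,1]$, $n\ge0$ and $0<\Delta\le1$. Without the shift, $\E_\theta|X_n-\theta|=o(\mu^n)$ for almost every $\theta$.
\end{cor}

\begin{proof}
The density of $\theta'$ is at most $2$, and $|\hat\theta_n-\theta|=2|X_n-\theta'|$. The first two claims thus follow from Theorem~\ref{thm:tail}, Lemma~\ref{lem:walk}(c) and Corollary~\ref{cor:moments}. For the last, Corollary~\ref{cor:moments} shows that $\sum_n\mu^{-n}\E_\theta|X_n-\theta|$ has a finite integral over $\theta$. The series therefore converges for almost every $\theta$.
\end{proof}

The words ``almost every'' cannot be removed. The following example uses noise levels at which the median can return exactly to an earlier position, as in \cite{schalkwijk}.

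\begin{prop}
\label{prop:resonance}
Suppose that $2p(2q)^k=1$ for an integer $k\ge2$, and let $\theta=\frac12$. Then $\E_\theta|X_n-\theta|\ge cq^n$ for all $n\ge1$.
\end{prop}

\begin{proof}
Suppose that $f_t=1$ on $(\frac12,1]$, as is the case for $t=0$. Then $X_t=\frac12$, and a correct answer lowers the density on $(\frac12,1]$ to $2p$. While this density is below $1$, the median is below $\frac12$, and a correct answer multiplies the density by $2q$. So after $k+1$ correct answers it equals $1$ again.

Write $n=j(k+1)+r$ with $1\le r\le k+1$. With probability at least $q^np^{k+1}$, the first $j(k+1)$ answers are correct and the last $r$ are wrong. The first wrong answer moves the median from $\frac12$ to $1-\frac1{4q}>\frac12$, and the others move it further to the right.
\end{proof}

For each $k\ge2$, the equation $2p(2q)^k=1$ has a root in $(0,\frac1{k+1})$. For $k=3$ it is $p\approx0.080$, where $q\approx0.920$ exceeds $\mu\approx0.877$. As $k\to\infty$, we have $q\to1$ while $\mu\to\frac12$.

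\section{Interval Identification}
\label{sec:cells}

Now let $[0,1]$ be partitioned into intervals, called \emph{cells}, with positive lengths $\Pi=(\pi_1,\dots,\pi_L)$. Let $I(x)$ be the cell containing $x$, and let $\pi(x)$ be its length. After $n$ answers, PBA names the cell $I(X_n)$.

This setting includes nonuniform priors. If PBA is started from a prior with a positive density, applying the prior distribution function reduces it to the uniform case, and $\pi_i$ becomes the prior mass of the $i$th cell. It also includes noisy search among $L$ ordered objects with prior $\Pi$, by placing each object at a uniformly random point of its cell.

\begin{defn}[\textbf{First visit and settling time}]
The \emph{first visit} is $T=\min\{t\ge0:X_t\in I(\theta)\}$. The \emph{settling time} is $N=\min\{n\ge0:X_t\in I(\theta)\text{ for all }t\ge n\}$. In both cases $\min\emptyset=\infty$.
\end{defn}

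We compare the two sequences
\[
P_n=\Pr\big(X_n\notin I(\theta)\big)
\qquad\text{and}\qquad
B_n=\sum_{i=1}^L\pi_i\,A_n\big(\log(1/\pi_i)\big).
\]

\begin{thm}
\label{thm:cells}
For every partition and every $n\ge0$,
\begin{equation}
\label{eq:cells}
P_n\le CB_n\qquad\text{and}\qquad B_n\le C\big(\Pr(T>n)+w_n\big).
\end{equation}
If $\max_i\pi_i\le\frac12$, then $P_n\asymp B_n$. All constants depend only on $p$.
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

The sequence $B_n$ appears for a simple reason. Until the first visit, the posterior mass of the correct cell is $\pi(\theta)e^{S_t}$, and this cannot exceed $1$. The difficulty is that the median may enter a cell while its mass is still very small, after which the mass no longer follows the walk. However, whenever the median lies in a cell of small mass, PBA is probably wrong at that moment. Such visits can therefore be charged to earlier values of $P_n$, and this leads to a renewal inequality.

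\subsection{Fixed budget}

\begin{cor}
\label{cor:budget}
For every partition, every $n\ge0$ and every $\rho\in(0,1]$,
\[
P_n\le C\,e^{\rho H_{1-\rho}(\Pi)}\varphi(\rho)^n.
\]
If $\max_i\pi_i\le\frac12$, then also $cw_n\le P_n\le Ce^{\beta H_{1-\beta}(\Pi)}w_n$.
\end{cor}

\begin{proof}
Markov's inequality gives $A_n(h)\le\Pr(S_n\le h)\le e^{\rho h}\varphi(\rho)^n$. Insert this bound, or the bounds of Lemma~\ref{lem:walk}(a), into Theorem~\ref{thm:cells}, and use $\sum_i\pi_i^{1-\rho}=e^{\rho H_{1-\rho}(\Pi)}$.
\end{proof}

Thus every fixed partition with $\max_i\pi_i\le\frac12$ has error probability of order $n^{-3/2}\mu^n$. The partition affects only the constant.

\subsection{Exponential cost}

Following Campbell \cite{campbell}, we measure the length of a search by $\log_\lambda\E\lambda^N$, where $\lambda>1$.

\begin{cor}
\label{cor:cost}
Suppose that $\max_i\pi_i\le\frac12$. If $1<\lambda\le1/\mu$, let $\rho\in(0,\rho_*]$ solve $\varphi(\rho)=1/\lambda$. Then
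\[
\log_\lambda\E\lambda^N=\frac{\rho}{\log\lambda}\,H_{1-\rho}(\Pi)+O(1),
\]
where the $O(1)$ term is bounded in terms of $p$ and $\lambda$ alone. If $\lambda>1/\mu$, then $\E\lambda^N=\infty$.
\end{cor}

\begin{proof}
Constants in this proof may depend on $\lambda$. We have $P_n\le\Pr(N>n)\le\sum_{k\ge n}P_k$ and $\E\lambda^N=1+(\lambda-1)\sum_n\lambda^n\Pr(N>n)$. Let $\tau(h)=\min\{t:S_t>h\}$, so that $A_n(h)=\Pr(\tau(h)>n)$. By Theorem~\ref{thm:cells},
\[
\E\lambda^N\asymp1+\sum_n\lambda^nP_n\asymp1+\sum_n\lambda^nB_n\asymp\sum_i\pi_i\,\E\lambda^{\tau(\log(1/\pi_i))}.
\]
If $\lambda>1/\mu$, these sums diverge because $B_n\ge cw_n$.

Otherwise, reweight each step $x$ of the walk by $\lambda e^{-\rho x}$. This defines a probability law with drift $-\lambda\varphi'(\rho)\ge0$. Hence $\tau=\tau(h)$ is almost surely finite under both laws, which gives $\E[\lambda^\tau e^{-\rho S_\tau}]=1$. For $h\ge0$ we have $h<S_\tau\le h+\log2$, and so $e^{\rho h}\le\E\lambda^{\tau}\le2e^{\rho h}$. Therefore $\E\lambda^N\asymp\sum_i\pi_i^{1-\rho}$.
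\end{proof}

\section{Numerical Comparison}
\label{sec:numbers}

Table~\ref{tab:rates} evaluates our formulas next to two bounds from Section~\ref{sec:related}. The entropy bound on the mean absolute error has base $e^{-\nu}$. Optimizing the mesh in (\ref{eq:bz}) gives the Burnashev--Zigangirov algorithm a mean absolute error of $O(b^{n/2})$, or a mean squared error of $O(b^{2n/3})$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c c|c|c c|}
\hline
$p$ & $\rho_*$ & $\mu$ & $e^{-\nu}$ & $b^{1/2}$ & $b^{2/3}$\\
\hline
0.01 & 0.620 & 0.761 & 0.529 & 0.774 & 0.711\\
0.10 & 0.542 & 0.894 & 0.692 & 0.894 & 0.862\\
0.20 & 0.518 & 0.949 & 0.825 & 0.949 & 0.932\\
0.30 & 0.507 & 0.979 & 0.921 & 0.979 & 0.972\\
\hline
\end{tabular}
\caption{The critical moment $\rho_*$ and the exact base $\mu$ of PBA, the base of the entropy bound, and the bases guaranteed for the Burnashev--Zigangirov algorithm. Smaller bases mean faster convergence.}
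\label{tab:rates}
\end{table}

For every $p$ we have $b<\mu\le\sqrt b$. The second inequality holds because $\varphi(\frac12)=\sqrt b$. For the first, write $\frac12$ as a convex combination of $\rho_*$ and either $0$ or $1$. The weight $a$ on $\rho_*$ exceeds $\frac12$, so convexity of $\log\varphi$ gives $\sqrt b\le\mu^a<\sqrt\mu$.

In absolute error, PBA therefore meets the guarantee of the grid algorithm without needing to know the horizon. On the other hand, Theorem~\ref{thm:tail} shows that PBA violates (\ref{eq:bz}) for every fixed $\Delta\le\frac18$ and all large $n$. At each noise level in the table, its mean squared error is exponentially larger than that of the grid algorithm.

\section{Conclusions}

We have shown that the error of probabilistic bisection is described, up to constant factors, by the running maximum of one random walk. This determines the order of every moment, the error exponent at every rate, and the exponential query cost of identifying a cell. The analysis assumes that the update uses the true noise level, and the matching bounds are averages over the target. It remains open to find the exact rate when the noise level is misspecified, and the exact rate of the unshifted algorithm on its worst target. By Proposition~\ref{prop:resonance}, the latter can be strictly slower than the average rate.

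\appendix

\section{Proof of Theorem~\ref{thm:cells}}

The proof uses five lemmas, which are stated and proved afterwards. Let $m_j=\int_{I(X_j)}f_j$ be the posterior mass of the cell named at time $j$. Let $G_j$ be the event that this cell contains none of $X_0,\dots,X_{j-1}$. Both are determined by $\cF_j$. We begin with four facts.

The conditional probability of an error at time $j$ is $1-m_j$. Hence
\begin{equation}
\label{eq:light}
\Pr(m_j\le\tfrac12)\le2P_j .
\end{equation}
Next, $\{T=j\}=G_j\cap\{\theta\in I(X_j)\}$, and so
\begin{equation}
\label{eq:visit}
\Pr(T=j\mid\cF_j)=\ind_{G_j}m_j .
\end{equation}
If $T\ge j$, then $f_0,\dots,f_j$ are constant on $I(\theta)$. For $t\le j$ the mass of this cell is then $\pi(\theta)e^{S_t}$, which is at most $1$. Since the walk is independent of $\theta$,
\begin{equation}
\label{eq:unvisited}
\Pr(T\ge j)\le\Pr\big(M_j\le\log(1/\pi(\theta))\big)=B_j .
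\end{equation}
Finally, averaging Lemma~\ref{lem:walk}(b) over the cells gives
\begin{equation}
\label{eq:Bw}
(B*w)_n\le CB_n .
\end{equation}

\paragraph{The first inequality in (\ref{eq:cells}).}
Let $U_n(x)=\min\{F_n(x),1-F_n(x)\}$, and consider a cell $I$ with endpoints $x<x'$. If $X_n\notin I$, then either $X_n\ge x'$ or $X_n\le x$. In the first case $\int_If_n\le F_n(x')=U_n(x')$. In the second case $\int_If_n\le1-F_n(x)=U_n(x)$. Thus
\[
\Pr(\theta\in I,\ X_n\notin I\mid\cF_n)\le U_n(x)+U_n(x').
\]
By Lemma~\ref{lem:side}, and Lemma~\ref{lem:spitzer} with $\rho=1$, the conditional expectation of the right side given $\cF_j$ is at most $C_0w_{n-j}$ for $j\le n$, where $C_0$ depends only on $p$. We apply this to $I=I(X_j)$ and also use (\ref{eq:visit}). For any $\eta\in(0,\frac12)$, we obtain
\begin{align*}
\Pr\big(T=j,\ X_n\notin I(\theta)\mid\cF_j\big)
&\le\ind_{G_j}\min\{m_j,C_0w_{n-j}\}\\
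&\le\frac{C_0}{\eta}\,\ind_{G_j}m_j\,w_{n-j}+\ind_{\{m_j<\eta\}}\min\{\eta,C_0w_{n-j}\}.
\end{align*}
The second line follows by treating the cases $m_j\ge\eta$ and $m_j<\eta$ separately.

Put $v_0=0$ and $v_k=2\min\{\eta,C_0w_k\}$ for $k\ge1$. An error at time $n$ requires $T>n$ or $T<n$. Taking expectations, summing over $j<n$, and using (\ref{eq:light})--(\ref{eq:unvisited}), we get
\begin{equation}
\label{eq:renewal}
P_n\le B_n+\frac{C_0}{\eta}(B*w)_n+(P*v)_n .
\end{equation}
Since $\sum_kw_k\mu^{-k}<\infty$, dominated convergence shows that $\sum_kv_k\mu^{-k}\to0$ as $\eta\to0$. Fix $\eta$, depending only on $p$, so that this sum is at most $\frac12$. Lemma~\ref{lem:conv}, applied to the sequence $v_k\mu^{-k}$, gives
\[
v^{*k}_n\le2C_0\,k^{5/2}\,2^{-(k-1)}w_n\qquad(k\ge1).
\]
Hence $r=\sum_{k\ge0}v^{*k}$ satisfies $r_n\le Cw_n$, where $v^{*0}=(1,0,0,\dots)$.

By (\ref{eq:Bw}) and (\ref{eq:renewal}), we have $P\le CB+P*v$ term by term. Substitute this inequality into itself repeatedly. Because $v_0=0$, the remainder $(P*v^{*k})_n$ vanishes once $k>n$. Therefore
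\[
P_n\le C(B*r)_n\le C(B*w)_n\le CB_n .
\]

\paragraph{The second inequality in (\ref{eq:cells}).}
For $K\ge1$, let $Q$ be the event that $\pi(\theta)e^{M_n}\le e^{-K}$. Its probability is
\[
\Pr(Q)=\sum_i\pi_i\,A_n\big(\log(1/\pi_i)-K\big).
\]
Suppose that $Q$ occurs and $T=j\le n$. Then $m_j=\pi(\theta)e^{S_j}\le e^{-K}$, and
\[
S_t-S_j\le\log(1/m_j)-K\qquad\text{for }j\le t\le n.
\]
The steps of the walk after time $j$ are independent of $(\theta,Y_1,\dots,Y_j)$. By (\ref{eq:visit}) and Lemma~\ref{lem:walk}(a),
\begin{align*}
\Pr(Q,\ T=j)
&\le\E\Big[\ind_{\{m_j\le e^{-K}\}}\,m_j\,A_{n-j}\big(\log(1/m_j)-K\big)\Big]\\
&\le Cw_{n-j}\,\E\Big[\ind_{\{m_j\le e^{-K}\}}\,m_j^{1-\beta}e^{-\beta K}\Big]
\ \le\ Ce^{-K}w_{n-j}P_j .
\end{align*}
The last step uses $\beta<1$, $e^{-K}<\frac12$ and (\ref{eq:light}). We sum over $j\le n$, and use the bound $P_j\le CB_j$ just proved together with (\ref{eq:Bw}). This gives
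\begin{equation}
\label{eq:Qupper}
\Pr(Q)\le\Pr(T>n)+C_1e^{-K}B_n .
\end{equation}

We now bound $B_n$ in terms of $\Pr(Q)$. For cells with $\log(1/\pi_i)\ge K$ we use Lemma~\ref{lem:walk}(c), and for the other cells we use Lemma~\ref{lem:walk}(a). The result is
\begin{equation}
\label{eq:Qlower}
B_n\le C_2e^{\beta K}\big(\Pr(Q)+w_n\big).
\end{equation}
The constants $C_1$ and $C_2$ do not depend on $K$. Since $\beta<1$, we can fix $K$, depending only on $p$, with $C_1C_2e^{-(1-\beta)K}\le\frac12$. Substituting (\ref{eq:Qupper}) into (\ref{eq:Qlower}) and rearranging yields
\[
B_n\le2C_2e^{\beta K}\big(\Pr(T>n)+w_n\big).
\]

\paragraph{The two-sided bound.}
Suppose that $\max_i\pi_i\le\frac12$. Since $P_n\ge\Pr(T>n)$, it remains to show that $P_n\ge cw_n$. For $n=0$ we have $P_0\ge\frac12$. For $n\ge1$, note that some point $x\in[\frac14,\frac34]$ is a boundary between two cells. The joint law of $\theta$ and the queries is invariant under reflection of $[0,1]$, so we may assume that $x\le\frac12$. By Lemma~\ref{lem:stall}, $\theta<x<X_n$ with probability at least $cw_n$, and on this event $X_n\notin I(\theta)$. \qed

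\begin{lemma}
\label{lem:side}
For every $x\in[0,1]$ and all $j,k\ge0$,
\[
\E\big[U_{j+k}(x)\mid\cF_j\big]\le\tfrac12\,\E e^{-M_k}.
\]
\end{lemma}

\begin{proof}
At time $t$, consider the interval $[0,x]$ if $F_t(x)\le\frac12$, and the interval $[x,1]$ otherwise. It has mass $U_t(x)$, and $\sigma_t$ is constant on it. The next update therefore multiplies its mass by a factor $e^{\zeta_{t+1}}\in\{2p,2q\}$. As $Y_{t+1}$ is a fair sign independent of $\cF_t$, the two factors are equally likely given $\cF_t$. It follows that
\[
U_{t+1}(x)\le U_t(x)\,e^{\zeta_{t+1}},
\]
where $\zeta_{j+1},\zeta_{j+2},\dots$ are independent of each other and of $\cF_j$.

Let $Z_i=\zeta_{j+1}+\dots+\zeta_{j+i}$. Since $U_{j+i}(x)\le\frac12$ for every $i$, we have
\[
U_{j+k}(x)\le\tfrac12\exp\Big(Z_k-\max_{0\le i\le k}Z_i\Big).
\]
Reweighting the law of $(Z_1,\dots,Z_k)$ by $e^{Z_k}$ changes the step probabilities from $\frac12,\frac12$ to $p,q$. It thus produces the law of $(S_1,\dots,S_k)$. So the right side has expectation $\frac12\E e^{-M_k}$.
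\end{proof}

\begin{lemma}
\label{lem:stall}
For all $x\in[\frac14,\frac12]$ and $n\ge0$, we have $\Pr(\theta<x\text{ and }X_t>x\text{ for }1\le t\le n)\ge cw_n$.
\end{lemma}

\begin{proof}
The case $n=0$ is clear. For $n\ge1$, suppose that $\theta<x$, that the first answer is wrong, and that $S_t\le S_1$ for $1\le t\le n$. This event has probability $xpA_{n-1}(0)\ge\frac p4A_n(0)$, which is at least $cw_n$ by Lemma~\ref{lem:spitzer}. We have $X_0\ge x$. If $X_0,\dots,X_{t-1}\ge x$ for some $1\le t\le n$, then $f_t$ is constant on $[0,x]$, and $F_t(x)=xe^{S_t}\le2px<\frac12$. Thus $X_t>x$, and the claim follows by induction.
\end{proof}

\begin{lemma}
\label{lem:walk}
For all $n\ge0$ and $h,K\ge0$:
\begin{enumerate}
\item[(a)] $cw_n\le A_n(h)\le Ce^{\beta h}w_n$;
\item[(b)] $\sum_{j=0}^nA_j(h)\,w_{n-j}\le CA_n(h)$;
\item[(c)] $A_n(h+K)\le Ce^{\beta K}A_n(h)$.
\end{enumerate}
\end{lemma}

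\begin{proof}
(a) We have $A_n(0)\le A_n(h)\le e^{\beta h}\,\E e^{-\beta M_n}$. Since $\beta>\rho_*$, both bounds follow from Lemma~\ref{lem:spitzer}.

(b) Let $u_j=\Pr(S_j\le h\text{ and }S_i<S_j\text{ for all }i<j)$. Decomposing at the first time that $M_n$ is attained gives
\[
A_n(h)=\sum_{j=0}^nu_jA_{n-j}(0)\asymp(u*w)_n,
\]
where the last step uses (a) with $h=0$. By Lemma~\ref{lem:conv}, $w*w\le Cw$. So the sum in (b) is at most $C(u*w*w)_n\le C(u*w)_n\le CA_n(h)$.

(c) Suppose that $h<M_n\le h+K$. Then the walk first exceeds $h$ at some time $j\in\{1,\dots,n\}$, and it stays at or below $S_j+K$ up to time $n$. By the Markov property and (a),
\[
A_n(h+K)\le A_n(h)+\sum_{j=1}^nA_{j-1}(h)A_{n-j}(K)
\le A_n(h)+Ce^{\beta K}\sum_{j=1}^nA_{j-1}(h)\,w_{n-j}.
\]
Now use $w_{n-j}\le Cw_{n-j+1}$ and (b).
\end{proof}

\begin{lemma}
\label{lem:spitzer}
We have $A_n(0)\ge cw_n$. Moreover, for $\rho>0$ and with constants depending on $p$ and $\rho$,
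\[
\E e^{-\rho M_n}\asymp
\begin{cases}
\varphi(\rho)^n, & \rho<\rho_*,\\
(n+1)^{-1/2}\mu^n, & \rho=\rho_*,\\
w_n, & \rho>\rho_*.
\end{cases}
\]
\end{lemma}

\begin{proof}
We may assume that $n\ge1$. Let $\widetilde{\Pr}$ be the law obtained by reweighting each step $x$ by $e^{-\rho_*x}/\mu$. For any function $g$,
\begin{equation}
\label{eq:tilt}
\E\,g(S_n)=\mu^n\,\widetilde\E\big[e^{\rho_*S_n}g(S_n)\big].
\end{equation}
Write $S_n=d(np_0-W)$, where $d=\log(q/p)$ and $W$ is the number of wrong answers. Since $\varphi'(\rho_*)=0$, the walk is centered under $\widetilde{\Pr}$, so under this law $W$ is binomial with parameters $n$ and $p_0$. By Stirling's formula, every value of $W$ then has probability at most $Cn^{-1/2}$, and the value $\lceil np_0\rceil$ has probability at least $cn^{-1/2}$. At that value $S_n\in(-d,0]$. Hence (\ref{eq:tilt}) gives $\Pr(S_n\le0)\ge cn^{-1/2}\mu^n$.

For any walk $Z$ with $Z_0=0$ and independent, identically distributed steps,
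\begin{equation}
\label{eq:cycle}
\Pr(Z_t\le0\text{ for all }t\le n)\ge\tfrac1n\Pr(Z_n\le0).
\end{equation}
Indeed, if $Z_n\le0$, rotate the $n$ steps cyclically so that they start just after a maximum of $Z_0,\dots,Z_n$. All partial sums are then nonpositive. Each of the $n$ rotations has the same law, so a union bound gives (\ref{eq:cycle}). Taking $Z=S$ proves that $A_n(0)\ge cw_n$.

For the remaining claims we use Spitzer's identity \cite{spitzer}. For any random walk with independent, identically distributed steps, any $\rho>0$ and any $|z|<1$, it states that
\begin{equation}
\label{eq:spitzer}
\sum_{n\ge0}z^n\,\E e^{-\rho M_n}=\exp\Big(\sum_{n\ge1}\frac{z^n}n\,\E e^{-\rho S_n^+}\Big),
\qquad S_n^+=\max\{S_n,0\}.
\end{equation}
We compare coefficients in this identity, so we may rescale $z$ freely.

\emph{The case $\rho>\rho_*$.} The function $e^{\rho_*x-\rho x^+}$ decays exponentially in both directions. Its sum over any arithmetic progression of spacing $d$ is therefore bounded. By (\ref{eq:tilt}), $\E e^{-\rho S_n^+}\le Cn^{-1/2}\mu^n$. After $z$ is replaced by $z/\mu$, the series in the exponent of (\ref{eq:spitzer}) has coefficients $O(n^{-3/2})$. Lemma~\ref{lem:conv} then gives $\E e^{-\rho M_n}\le Cw_n$. For the lower bound, $\E e^{-\rho M_n}\ge A_n(0)\ge cw_n$.

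\emph{The case $\rho\le\rho_*$.} If $\rho=\rho_*$, then (\ref{eq:tilt}), the bound on the atoms of $W$ and the Berry--Esseen theorem give
\[
\mu^{-n}\,\E e^{-\rho_*S_n^+}=\widetilde{\Pr}(S_n>0)+\widetilde\E\big[e^{\rho_*S_n}\ind_{\{S_n\le0\}}\big]=\tfrac12+O(n^{-1/2}).
\]
If $\rho<\rho_*$, then $\mu<\varphi(\rho)$ and
\[
0\le\varphi(\rho)^n-\E e^{-\rho S_n^+}\le\E\big[e^{-\rho S_n}\ind_{\{S_n\le0\}}\big]\le\E e^{-\rho_*S_n}=\mu^n .
\]
In both cases $\E e^{-\rho S_n^+}=\varphi(\rho)^n(\gamma+O(n^{-1/2}))$, with $\gamma=\frac12$ and $\gamma=1$ respectively. So (\ref{eq:spitzer}) becomes
\[
\sum_{n\ge0}z^n\varphi(\rho)^{-n}\,\E e^{-\rho M_n}=(1-z)^{-\gamma}\exp\Big(\sum_{n\ge1}v_nz^n\Big),
\qquad v_n=O(n^{-3/2}).
\]
By Lemma~\ref{lem:conv}, the exponential has coefficients $g_k=O((k+1)^{-3/2})$. Their sum is $\exp(\sum_nv_n)>0$. The coefficients $\kappa_n$ of $(1-z)^{-\gamma}$ are positive and satisfy $\kappa_n\sim n^{\gamma-1}/\Gamma(\gamma)$. We have
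\[
\frac{\E e^{-\rho M_n}}{\varphi(\rho)^n\kappa_n}=\sum_{k=0}^ng_k\frac{\kappa_{n-k}}{\kappa_n}.
\]
The terms with $k\le n/2$ sum to $\sum_kg_k+o(1)$ by dominated convergence. The other terms contribute $O\big(n^{-3/2}\sum_{i\le n}\kappa_i/\kappa_n\big)=O(n^{-1/2})$. The ratio on the left is thus positive for every $n$ and has a finite positive limit, which proves the claim.
\end{proof}

The last lemma is a standard convolution estimate.

\begin{lemma}
\label{lem:conv}
Suppose that $|v_n|\le a(n+1)^{-3/2}$ for all $n\ge0$, and let $s=\sum_n|v_n|$. Then for all $k\ge1$,
\[
|v^{*k}_n|\le a\,k^{5/2}s^{k-1}(n+1)^{-3/2}.
\]
Consequently, the coefficients of $\exp(\sum_nv_nz^n)$ are $O((n+1)^{-3/2})$.
\end{lemma}

\begin{proof}
If $n_1+\dots+n_k=n$, then $n_i+1\ge(n+1)/k$ for some $i$. For that index, $|v_{n_i}|\le ak^{3/2}(n+1)^{-3/2}$. There are $k$ choices of $i$, and summing over the other indices contributes at most $s^{k-1}$. This proves the first claim. For $n\ge1$, the $n$th coefficient of the exponential is $\sum_{k\ge1}v^{*k}_n/k!$. The second claim follows because $\sum_{k\ge1}k^{5/2}s^{k-1}/k!$ is finite.
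\end{proof}

\end{document}
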